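# Rank Reduction for the Leading L1-Norm Principal Component: A Worst-Case Guarantee and a Matching Conditional Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—L1-norm Principal-Component Analysis (L1-PCA) resists outliers, but the cost of its exact solvers grows exponentially with the data rank $r$. Reduced-rank L1-PCA lowers this cost by working in a subspace of dimension $d$. We ask what fraction of the optimal metric a subspace selected in polynomial time can retain on every data matrix. For one component and $5\le d\le r$, we select the subspace by one convex program and $d$ Gaussian draws. We prove that it retains, in root mean square, at least the fraction $R((d-4)/r)$, where $R(\delta)=\mathbb E|\sqrt\delta+\sqrt{1-\delta}\,g|$ and $g$ is standard normal. Conversely, if detection in the negatively spiked Wishart model is hard, as conjectured by Bandeira, Kunisky, and Wein, then no polynomial-time rule guarantees $R(\delta)+\epsilon$ at rank $\delta r$, for any fixed $\delta$, $\epsilon$, and number of components. Under this conjecture, $R$ is therefore the exact asymptotic rank–accuracy trade-off for one component. By comparison, the worst-case fraction is zero for SVD truncation to any rank $d<r$.**

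***Index Terms*—Dimensionality reduction, L1-norm, PCA, semidefinite programming, spiked Wishart model.**

## I. Introduction

Principal-Component Analysis (PCA) maximizes the squared magnitudes of the projected data, so a few outliers can decide its outcome. L1-PCA moderates their influence by maximizing absolute magnitudes instead [1]. The $K$ L1-norm Principal Components (L1-PCs) of $N$ points of fixed rank $r$ can be computed exactly with cost $\mathcal O(N^{(r-1)K+1})$ [2]. Faster iterative solvers do not guarantee optimality [1], [3], [4].

For $K=1$, McCoy and Tropp [5], building on Nesterov [6], obtain a fraction of the optimum arbitrarily close to $\sqrt{2/\pi}$ by semidefinite programming (SDP). Improvements that vanish with the problem size are known [7], and any constant improvement is NP-hard [8]. A constant-factor algorithm for general $K$ appears in [9].

Kamrani *et al.* [10] proposed to compress the data first. Their Reduced-Rank (RR) L1-PCA truncates the singular-value decomposition (SVD) to rank $d$ and runs an L1-PCA solver on the result. They bound the retained fraction of the optimum in terms of the SVD of the data. Their bounds approach 1 when the discarded singular values are negligible, but can be arbitrarily small otherwise. This leaves open how much accuracy an efficient reduction from rank $r$ to rank $d$ can guarantee, and which subspace it should keep.

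In this work, we address both questions through the curve

$$R(\delta):=\mathbb E\left|\sqrt\delta+\sqrt{1-\delta}\,g\right|,\qquad g\sim\mathcal N(0,1),\quad 0\le\delta\le1. \tag{1}$$

1) For $K=1$ and $5\le d\le r$, we construct in polynomial time a random $d$-dimensional subspace that retains the fraction $R((d-4)/r)$ in root mean square, for every data matrix (Theorem 2). On $(0,1)$, $R(\delta)$ strictly exceeds both the SDP ratio $\sqrt{2/\pi}$ and the ratio $\sqrt\delta$ of a uniformly random subspace.

2) Assuming the hardness of negatively spiked Wishart detection [11], no polynomial-time rule guarantees $R(\delta)+\epsilon$ at rank $\delta r$, for any fixed $K$, $\delta$, and $\epsilon$. This holds even if the rule returns a list of subspaces (Theorem 3).

3) Unconditionally, SVD truncation has worst-case accuracy zero, and rules that see only the second-moment matrix and the sample size cannot guarantee more than $\sqrt{d/r}$ (Theorem 4).

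For $K>1$, we do not prove that $R$ is attainable.

Measuring a preprocessing step by the accuracy that survives it follows lossy kernelization [12], and the hardness of partially locating a solution was studied in [13]. Our construction draws on Gaussian rounding [5], [6], Gaussian range finders and random embeddings [14], [15], and the log-determinant optimality condition of Kiefer and Wolfowitz [16]. The new step is to shape the random subspace so that the error in approximating the unknown L1-PC acts as useful rounding noise. Our converse starts from the quiet planting of [11] and, in the spirit of [17], turns weak information about a hidden vector into a detector.

Section II formalizes rank reduction, and Section III presents the method. Section IV states the bounds, Section V evaluates them numerically, and Section VI concludes. Proofs are collected in the Appendix.

## II. L1-PCA and Rank Reduction

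Let $\mathbf X=[\mathbf x_1,\ldots,\mathbf x_N]$ have rank $r$. By [10, Lemma 1], we may take $\mathbf X\in\mathbb R^{r\times N}$, and we discard its zero columns. We write $\|\cdot\|_1$ for the entrywise L1-norm, $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_*$ for the nuclear norm, and $\mathbf P_{\mathcal S}$ for the orthogonal projector onto a subspace $\mathcal S$. With $\mathbb S_{r,K}:=\{\mathbf Q\in\mathbb R^{r\times K}:\mathbf Q^\top\mathbf Q=\mathbf I_K\}$, the L1-PCA metric and its optimum are

$$f(\mathbf Q):=\|\mathbf X^\top\mathbf Q\|_1,\qquad f^*:=\max_{\mathbf Q\in\mathbb S_{r,K}}f(\mathbf Q).$$

*Theorem 1 ([2]):* It holds that $f^*=\max_{\mathbf B\in\{\pm1\}^{N\times K}}\|\mathbf X\mathbf B\|_*$.

A *rank-$d$ reduction rule* is a possibly randomized map from $\mathbf X$ to a subspace $\mathcal S\subseteq\mathbb R^r$ with $K\le\dim\mathcal S\le d$. The fraction retained by $\mathcal S$ is

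$$\rho(\mathcal S;\mathbf X):=\frac1{f^*}\max\left\{f(\mathbf Q):\mathbf Q\in\mathbb S_{r,K},\ \mathrm{span}(\mathbf Q)\subseteq\mathcal S\right\}\le 1. \tag{2}$$

If $\mathbf U$ is an orthonormal basis of $\mathcal S$, the maximization in (2) is the L1-PCA of $\mathbf U^\top\mathbf X$. When $\mathbf U$ holds the $d$ dominant left singular vectors, (2) is the ratio $\rho_d(\mathbf X)$ of [10]. More generally, (2) bounds every method that replaces $\mathbf X$ by a rank-$d$ matrix with column span $\mathcal S$ and returns components in that span.

The *accuracy at rate* $\delta\in(0,1)$ of a rule is

$$\liminf_{r\to\infty}\ \inf_{\mathrm{rank}(\mathbf X)=r}\left(\mathbb E\,\rho(\mathcal S;\mathbf X)^2\right)^{1/2},\qquad d=\lfloor\delta r\rfloor, \tag{3}$$

where the expectation is over the randomness of the rule. Running times count real arithmetic operations and Gaussian draws.

## III. Rank Reduction by Gaussian Sampling

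### A. The Rank–Accuracy Curve

Define $h(m,s):=\mathbb E|m+sg|$, $\alpha(x):=\mathrm{erf}(x/\sqrt2)$, and $\beta(x):=\sqrt{2/\pi}\,e^{-x^2/2}$. For $\delta\in(0,1)$ and $\tau:=\sqrt{\delta/(1-\delta)}$, direct integration gives

$$R=R(\delta)=\sqrt\delta\,\alpha(\tau)+\sqrt{1-\delta}\,\beta(\tau).$$

We associate with $\delta$ the constants

$$A:=\frac{R\,\alpha(\tau)}{\sqrt\delta},\qquad B:=\frac{R\,\beta(\tau)}{\sqrt{1-\delta}},\qquad\theta:=\frac{B}{R^2}. \tag{4}$$

*Lemma 1:* The following hold.

(a) $\delta A+(1-\delta)B=R^2$, $\ 0<B<R^2<A$, and $1-\theta\ge\delta^2/7$.

(b) $R$ is continuous and increases strictly from $\sqrt{2/\pi}$ to $1$ on $[0,1]$. For $\delta\in(0,1)$, $\sqrt\delta<R(\delta)\le\sqrt\delta+e^{-\tau^2/2}$. As $\delta\to0$,

$$R(\delta)=\sqrt{2/\pi}\left(1+\delta^2/12+\mathcal O(\delta^3)\right). \tag{5}$$

(c) $h(m,s)^2\ge Am^2+Bs^2$ for all $m\in\mathbb R$ and $s\ge0$. In particular, $B\le2/\pi$.

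(d) For each $s\ge0$, the map $y\mapsto h(\sqrt y,s)$ is concave on $[0,\infty)$.

### B. Proposed Method

Let $K=1$. For $\boldsymbol\Sigma\succeq\mathbf 0$, define the concave function $F(\boldsymbol\Sigma):=\sum_{n}(\mathbf x_n^\top\boldsymbol\Sigma\mathbf x_n)^{1/2}$, which satisfies $F(\mathbf q\mathbf q^\top)=f(\mathbf q)$. We propose to sample the subspace with the covariance that solves

$$\underset{\boldsymbol\Sigma\succ\mathbf 0,\ \mathrm{Tr}(\boldsymbol\Sigma)=1}{\text{maximize}}\quad J(\boldsymbol\Sigma):=2\theta\log F(\boldsymbol\Sigma)+\frac{1-\theta}{r}\log\det\boldsymbol\Sigma. \tag{6}$$

> **Algorithm 1:** RR L1-PCA by Gaussian sampling ($K=1$).
>
> **Data:** $\mathbf X\in\mathbb R^{r\times N}$ of rank $r$; reduced rank $5\le d\le r$
>
> **Result:** Subspace $\mathcal S$ and component $\hat{\mathbf q}$
>
> 1. Set $\delta\leftarrow(d-4)/r$ and compute $\theta$ by (4).
> 2. Compute the solution $\boldsymbol\Sigma$ to (6).
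> 3. Draw $\mathbf z_1,\ldots,\mathbf z_d$ independently from $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$.
> 4. Compute an orthonormal basis $\mathbf U$ of $\mathcal S\leftarrow\mathrm{span}(\mathbf z_1,\ldots,\mathbf z_d)$.
> 5. Set $\hat{\mathbf q}\leftarrow\mathbf U\bar{\mathbf q}$, where $\bar{\mathbf q}$ is the exact L1-PC of $\mathbf U^\top\mathbf X$.

The first term of (6) favors samples with a large metric. The second keeps the samples spread out. The next lemma shows that the balance between them protects every direction of large metric.

*Lemma 2:* Problem (6) has a unique solution $\boldsymbol\Sigma$. It satisfies

$$\boldsymbol\Sigma=\frac{1-\theta}{r}(\mathbf I-\theta\mathbf C)^{-1},\qquad\mathbf C:=\frac1{F(\boldsymbol\Sigma)}\sum_{n=1}^N\frac{\mathbf x_n\mathbf x_n^\top}{(\mathbf x_n^\top\boldsymbol\Sigma\mathbf x_n)^{1/2}}, \tag{7}$$

and, for every unit vector $\mathbf q$,

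$$(1-\theta)\frac{\mathbf q^\top\boldsymbol\Sigma^{-1}\mathbf q}{r}+\theta\frac{f(\mathbf q)^2}{F(\boldsymbol\Sigma)^2}\le1. \tag{8}$$

By (7), the method is a soft spectral truncation of reweighted data. It favors the dominant eigenvectors of $\mathbf C$ and assigns positive variance to all others.

### C. Computational Cost

By (7), Lemma 1(a), and $\delta\ge1/r$, the solution satisfies $\boldsymbol\Sigma\succeq\mathbf I/(7r^3)$. On the trace-one matrices that dominate $\mathbf I/(14r^3)$, the gradient of $J$ is bounded by a polynomial in $r$, and $J$ is strongly concave with modulus at least $1/(7r^3)$. Hence, the ellipsoid method [18] finds a trace-one matrix $\hat{\boldsymbol\Sigma}$ with

$$(1-\epsilon)\boldsymbol\Sigma\preceq\hat{\boldsymbol\Sigma}\preceq(1+\epsilon)\boldsymbol\Sigma \tag{9}$$

in time polynomial in $N$, $r$, and $\log(1/\epsilon)$. Steps 1–4 are thus a polynomial-time reduction rule. Step 5 is the same rank-$d$ computation as in [10].

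## IV. Bounds on Solution Approximation

### A. A Guarantee for Every Data Matrix

*Theorem 2:* Let $K=1$ and $5\le d\le r$. For every $\mathbf X$ of rank $r$, the subspace of Algorithm 1 satisfies

$$\mathbb E\,\rho(\mathcal S;\mathbf X)^2\ \ge\ R\!\left(\frac{d-4}{r}\right)^2. \tag{10}$$

If $\boldsymbol\Sigma$ is replaced by a trace-one matrix satisfying (9), then (10) holds with an additional factor $1-\epsilon$ on the right.

The bound does not depend on $N$ or on the singular values. Since $\rho\le1$, a single run attains $\rho^2\ge R^2-\epsilon$ with probability at least $\epsilon$, for any $\epsilon\in(0,1)$. The best of $\lceil\epsilon^{-1}\log(1/\eta)\rceil$ repetitions of Steps 3–5 attains it with probability at least $1-\eta$.

### B. A Matching Limit for Polynomial-Time Rules

With unlimited time, a rule could return the L1-PCs themselves. A converse for all efficient rules therefore needs a complexity assumption. We use the following conjecture of Bandeira, Kunisky, and Wein, who proved that low-degree polynomial tests fail on this problem.

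*Hypothesis 1 ([11]):* Fix any $\mu,\nu\in(0,1)$. No randomized polynomial-time test, given $M-\lfloor\nu M\rfloor$ samples in $\mathbb R^M$, distinguishes the following cases with both error probabilities tending to zero as $M\to\infty$.

- *Null:* The samples are i.i.d. $\mathcal N(\mathbf 0,\mathbf I)$.
- *Planted:* A vector $\mathbf b$ is drawn uniformly from $\{\pm1\}^M$, and the samples are i.i.d. $\mathcal N(\mathbf 0,\mathbf I-\mu\mathbf b\mathbf b^\top/M)$.

These parameters lie below the spectral detection threshold. The noiseless case $\mu=1$, which yields to lattice methods [19], is excluded.

*Theorem 3:* Assume Hypothesis 1, and fix $K\ge1$, $\delta\in(0,1)$, and $\epsilon>0$. No randomized polynomial-time algorithm has the following property: for every $\mathbf X$ of sufficiently large rank $r$, it returns a list of subspaces of dimension between $K$ and $\delta r$ that, with probability at least $1/r$, includes one with $\rho(\mathcal S;\mathbf X)\ge R(\delta)+\epsilon$.

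A rule whose accuracy (3) exceeds $R(\delta)$ would have this property for some $\epsilon>0$, because $\rho\le1$. Theorem 2, with tolerance $1/r$ in (9), then gives the following.

*Corollary 1:* Under Hypothesis 1 and for $K=1$, the highest accuracy at rate $\delta\in(0,1)$ among all polynomial-time reduction rules is exactly $R(\delta)$. Steps 1–4 of Algorithm 1 attain it.

### C. Rules Based on Second Moments

The next result is unconditional. It shows that attaining $R$ requires access to the individual data points.

*Theorem 4:* Let $1\le K\le d<r$, and let the infima below range over matrices of rank $r$.

(a) SVD truncation has $\inf_{\mathbf X}\rho_d(\mathbf X)=0$.

(b) Every rank-$d$ rule that depends on $\mathbf X$ only through $\mathbf X\mathbf X^\top$ and $N$ has $\inf_{\mathbf X}\mathbb E\,\rho(\mathcal S;\mathbf X)^2\le d/r$.

(c) A uniformly random $d$-dimensional subspace has $\mathbb E\,\rho(\mathcal S;\mathbf X)^2\ge d/r-K/\sqrt r$ for every $\mathbf X$.

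Part (a) includes $d=K=1$. Thus, the value $\rho_1(\mathbf X)=1$ stated for that special case in [10, Sec. IV-B] does not hold in general.

## V. Numerical Evaluation of the Bounds

Table I evaluates the formulas above. Its entries are worst-case guarantees and involve no simulation.

**TABLE I. Guaranteed Accuracy at Rate $\delta$ for $K=1$**

| Rule | $\delta=0.10$ | $0.25$ | $0.50$ | $0.64$ | $0.75$ | $0.90$ |
|---|---|---|---|---|---|---|
| SVD truncation [10] | 0 | 0 | 0 | 0 | 0 | 0 |
| Best second-moment rule | 0.3162 | 0.5000 | 0.7071 | 0.8000 | 0.8660 | 0.9487 |
| SDP rounding [5] | 0.7979 | 0.7979 | 0.7979 | 0.7979 | 0.7979 | 0.7979 |
| Proposed, $R(\delta)$ | 0.7986 | 0.8031 | 0.8249 | 0.8509 | 0.8829 | 0.9489 |

Under Hypothesis 1, the last row is also a ceiling. For instance, no polynomial-time rule can halve the rank and guarantee 83% of the optimum. Moreover, no reduction to rank $o(r)$ improves on SDP rounding by a constant. For $K=1$, (5) shows that the smallest rate that guarantees $\sqrt{2/\pi}\,(1+\epsilon)$ is $(1+o(1))\sqrt{12\epsilon}$ as $\epsilon\to0$.

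For fixed $K>1$, the optimal accuracy lies between $\sqrt\delta$ and, under Hypothesis 1, $R(\delta)$. These values differ by at most $e^{-\delta/(2(1-\delta))}$. When components are extracted one at a time by deflation [1], [5], Theorem 2 applies to each step.

The ceiling concerns worst-case data and solutions inside the retained subspace. It does not restrict later refinements that leave the subspace, such as that of [10, Sec. III-B]. For rapidly decaying spectra, the bounds of [10] can exceed $R$, and one may run both methods and keep the better result.

## VI. Conclusion

For the leading L1-PC, Gaussian sampling from a regularized semidefinite relaxation attains accuracy $R(\delta)$ at every rate $\delta\in(0,1)$, with no assumption on the data. Under the spiked Wishart hypothesis, no polynomial-time rank reduction does better. It remains open whether $R$ is attainable for $K>1$ jointly optimized components, and whether the converse follows from a worst-case complexity assumption.

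## Appendix

### A. Proof of Lemma 1

For $s>0$, we have $h(m,s)=m\,\alpha(m/s)+s\,\beta(m/s)$, with partial derivatives $\alpha(m/s)$ in $m$ and $\beta(m/s)$ in $s$. Since $\alpha'=\beta$ and $\beta'(x)=-x\beta(x)$,

$$\Delta(x):=\alpha(x)-x\beta(x)=\int_0^xy^2\beta(y)\,dy>0\qquad(x>0). \tag{11}$$

(a) The identity follows from (4). Also, $A-B=R\Delta(\tau)/\sqrt\delta>0$, so $B<R^2<A$. Using $\tau\ge\sqrt\delta$ and $R\le1$, we find

$$1-\theta=\frac{\delta(A-B)}{R^2}=\frac{\sqrt\delta\,\Delta(\tau)}{R}\ge\frac{\beta(1)\delta^2}{3}\ge\frac{\delta^2}{7}.$$

(b) Continuity and the endpoint values follow from (1). The chain rule gives $R'(\delta)=\Delta(\tau)/(2\sqrt\delta)>0$. By (11), $R'(\delta)=\sqrt{2/\pi}\,\delta/6+\mathcal O(\delta^2)$, which yields (5). Jensen's inequality, which is strict here, gives $R>\sqrt\delta$. The upper bound follows from $\alpha\le1$ and $\beta(\tau)\le e^{-\tau^2/2}$.

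(c) Let $H(v):=h(1,\sqrt v)^2$ and $x:=v^{-1/2}$. By homogeneity of $h$, $H'(v)=h(x,1)\beta(x)$. Moreover,

$$\frac{d}{dx}\big[h(x,1)\beta(x)\big]=\beta(x)\big[\alpha(x)-x\,h(x,1)\big]\le0,$$

because $\alpha(x)\le\sqrt{2/\pi}\,x$ and $h(x,1)\ge\sqrt{2/\pi}$. Since $x$ decreases with $v$, $H$ is convex. At $v_0=(1-\delta)/\delta$, we have $H'(v_0)=B$ and $H(v_0)=R^2/\delta=A+Bv_0$. Thus, $H(v)\ge A+Bv$ for all $v\ge0$. Homogeneity and symmetry give the claim for $m\ne0$, and continuity gives it for $m=0$. Taking $(m,s)=(0,1)$ yields $B\le2/\pi$.

(d) The case $s=0$ is clear. For $s>0$, the derivative is $\alpha(\sqrt y/s)/(2\sqrt y)$. It decreases in $y$ because $(\alpha(x)/x)'=-\Delta(x)/x^2<0$. ∎

### B. Proof of Lemma 2

The function $J$ is strictly concave. Since $F$ is bounded on the feasible set, $J\to-\infty$ as $\boldsymbol\Sigma$ approaches a singular matrix. Hence, a unique maximizer exists, and for some multiplier $\lambda$ it satisfies

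$$\nabla J(\boldsymbol\Sigma)=\theta\mathbf C+\frac{1-\theta}{r}\boldsymbol\Sigma^{-1}=\lambda\mathbf I. \tag{12}$$

We multiply by $\boldsymbol\Sigma$ and take traces. Since $\mathrm{Tr}(\mathbf C\boldsymbol\Sigma)=1$, we obtain $\lambda=1$, which proves (7). With $s_n:=(\mathbf x_n^\top\boldsymbol\Sigma\mathbf x_n)^{1/2}$, the Cauchy–Schwarz inequality gives

$$f(\mathbf q)^2\le\Big(\sum_ns_n\Big)\sum_n\frac{(\mathbf x_n^\top\mathbf q)^2}{s_n}=F(\boldsymbol\Sigma)^2\,\mathbf q^\top\mathbf C\mathbf q.$$

Evaluating the quadratic form of (12) at $\mathbf q$ now yields (8). ∎

### C. Proof of Theorem 2

We use the following exact representation, proved in Appendix D.

*Lemma 3:* Let $\boldsymbol\Sigma\succ\mathbf 0$, $\mathbf q\ne\mathbf 0$, $L:=\mathbf q^\top\boldsymbol\Sigma^{-1}\mathbf q$, and $3\le k\le r-1$. Let $\mathbf z_1,\ldots,\mathbf z_k$ be i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. Almost surely, their span contains a nonzero vector $\mathbf y$, determined by them, that is distributed as $\mathbf q+\sqrt W\boldsymbol\xi$. Here, $\boldsymbol\xi\sim\mathcal N(\mathbf 0,L\boldsymbol\Sigma-\mathbf q\mathbf q^\top)$, the scalar $W\ge0$ is independent of $\boldsymbol\xi$, and

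$$\mathbb EW=\frac{r-k}{(r-1)(k-2)}.$$

*a) A bound for any covariance:* Let $\mathbf q$ be an L1-PC of $\mathbf X$. For now, let $\boldsymbol\Sigma\succ\mathbf 0$ be any trace-one matrix, so that $L\ge1$. Write $F=F(\boldsymbol\Sigma)$, $m_n=\mathbf x_n^\top\mathbf q$, and $s_n^2=\mathbf x_n^\top\boldsymbol\Sigma\mathbf x_n$. Applying Lemma 3 with $k=d-1$, we obtain

$$(f^*)^2\rho(\mathcal S;\mathbf X)^2\ge Z:=\max\left\{\frac{f(\mathbf y)^2}{\|\mathbf y\|_2^2},\ \frac{f(\mathbf z_d)^2}{\|\mathbf z_d\|_2^2}\right\}.$$

Since $\mathbf y$ is independent of $\mathbf z_d$, we may compute $\mathbb EZ$ with $\mathbf y=\mathbf q+\sqrt W\boldsymbol\xi$ and with $W$, $\boldsymbol\xi$, and $\mathbf z_d$ independent. For any nonzero random vector $\mathbf v$, the Cauchy–Schwarz inequality gives

$$\mathbb E\frac{f(\mathbf v)^2}{\|\mathbf v\|_2^2}\ge\frac{(\mathbb Ef(\mathbf v))^2}{\mathbb E\|\mathbf v\|_2^2}. \tag{13}$$

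Condition on $W=w<1$. Then $\mathbb E[\|\mathbf y\|_2^2\mid W=w]=1-w+wL$. By Lemma 1(c), the inequality $B\le A$, and the triangle inequality in $\mathbb R^2$,

$$\begin{aligned}\mathbb E[f(\mathbf y)\mid W=w]&=\sum_nh\Big(m_n,\sqrt{w(Ls_n^2-m_n^2)}\Big)\\&\ge\sum_n\sqrt{A(1-w)m_n^2+BwLs_n^2}\\&\ge\sqrt{A(1-w)(f^*)^2+BwLF^2}.\end{aligned}$$

In this case, we apply (13) to $\mathbf y$. If $w\ge1$, we apply it to $\mathbf z_d$, which gives the lower bound $(2/\pi)F^2\ge BF^2$. The two cases combine to

$$\mathbb E[Z\mid W]\ge p(W)A(f^*)^2+(1-p(W))BF^2,\qquad p(w):=\frac{\max\{1-w,0\}}{1+w(L-1)}. \tag{14}$$

The function $(1-w)/(1+w(L-1))$ has second derivative $2L(L-1)/(1+w(L-1))^3\ge0$ on $[0,\infty)$. Its positive part $p$ is therefore convex. The mean $\omega:=\mathbb EW$ is less than 1 and satisfies

$$\frac{\omega}{1-\omega}=\frac{r-d+1}{r(d-4)+2}\le\frac{1-\delta}{\delta r}.$$

Thus, for any $u\ge L(1-\delta)/(\delta r)$, Jensen's inequality gives

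$$1\ge\mathbb E\,p(W)\ge p(\omega)=\frac1{1+L\omega/(1-\omega)}\ge\frac1{1+u}.$$

The expectation of the right side of (14) is affine in $\mathbb E\,p(W)$. It is therefore at least the smaller of its values at $1$ and at $1/(1+u)$:

$$\mathbb EZ\ge\min\left\{A(f^*)^2,\ \frac{A(f^*)^2+BuF^2}{1+u}\right\}. \tag{15}$$

*b) The covariance of Algorithm 1:* Let $\boldsymbol\Sigma$ solve (6), and set $a:=f^*/F$. By (8), we may take

$$u=\frac{1-\delta}{\delta}\cdot\frac{1-\theta a^2}{1-\theta}.$$

Lemma 1(a) gives $A-R^2=R^2(1-\theta)(1-\delta)/\delta$. Together with $B=\theta R^2$, this yields

$$\begin{aligned}Aa^2+Bu-R^2a^2(1+u)&=\frac{R^2(1-\delta)}{\delta(1-\theta)}\Big[(1-\theta)^2a^2-(1-\theta a^2)(a^2-\theta)\Big]\\&=\frac{R^2(1-\delta)\,\theta}{\delta(1-\theta)}\,(a^2-1)^2\ \ge\ 0.\end{aligned}$$

Hence, the second term in (15) is at least $R^2(f^*)^2$. So is the first, since $A>R^2$. This proves (10).

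*c) Approximate covariance:* Under (9), $\mathbf q^\top\hat{\boldsymbol\Sigma}^{-1}\mathbf q\le L/(1-\epsilon)$ and $F(\hat{\boldsymbol\Sigma})^2\ge(1-\epsilon)F^2$. Applying (15) to $\hat{\boldsymbol\Sigma}$, with $u/(1-\epsilon)$ in place of $u$, loses at most a factor $1-\epsilon$. ∎

### D. Proof of Lemma 3

Set $\mathbf t:=\boldsymbol\Sigma^{-1/2}\mathbf q$, so that $\|\mathbf t\|_2^2=L$. The vectors $\boldsymbol\Sigma^{-1/2}\mathbf z_i$ span a uniformly random $k$-dimensional subspace. Let $\mathbf P$ project onto it, and define

$$\mathbf y_0:=\frac{L\,\mathbf P\mathbf t}{\|\mathbf P\mathbf t\|_2^2},\qquad\mathbf y:=\boldsymbol\Sigma^{1/2}\mathbf y_0.$$

Since $\mathbf t^\top\mathbf y_0=L$, the vector $\mathbf y$ is nonzero and $\mathbf y_0-\mathbf t$ lies in $\mathbf t^\perp$. The law of $\mathbf y_0-\mathbf t$ is invariant under orthogonal maps of $\mathbf t^\perp$, so it is determined by the law of its length. We have

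$$\|\mathbf y_0-\mathbf t\|_2^2=L\frac{\|\mathbf t-\mathbf P\mathbf t\|_2^2}{\|\mathbf P\mathbf t\|_2^2}\sim L\frac{\chi^2_{r-k}}{\chi^2_k}, \tag{16}$$

where the two chi-squared variables are independent.

Now take, independently, a standard Gaussian vector $\mathbf g$ in $\mathbf t^\perp$, a variable $Y\sim\mathrm{Beta}(\frac{r-k}2,\frac{k-1}2)$, and a variable $V\sim\chi^2_k$. Set $W:=Y/V$. Since $\|\mathbf g\|_2^2\sim\chi^2_{r-1}$, the beta–gamma identity gives $Y\|\mathbf g\|_2^2\sim\chi^2_{r-k}$. Therefore, $\sqrt{LW}\,\mathbf g$ has the law of $\mathbf y_0-\mathbf t$.

Finally, $\boldsymbol\xi:=\sqrt L\,\boldsymbol\Sigma^{1/2}\mathbf g$ has covariance $L\boldsymbol\Sigma-\mathbf q\mathbf q^\top$, and $\mathbb EW=\frac{r-k}{r-1}\cdot\frac1{k-2}$. ∎

### E. Proof of Theorem 3

Below, "w.h.p." means with probability tending to 1. We use the following bounds [20, Th. II.13]. If $\mathbf G$ is an $i\times j$ standard Gaussian matrix and $t>0$, then $\|\mathbf G\|_2\le\sqrt i+\sqrt j+t$ with probability at least $1-e^{-t^2/2}$. If also $i\ge j$, then $\sigma_{\min}(\mathbf G)\ge\sqrt i-\sqrt j-t$ with at least the same probability. We also need the next lemma, proved in Appendix F.

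*Lemma 4:* For each $\eta\in(0,1/2)$, there is $\zeta\in(0,1)$ with the following property. Let $\mathbf Z\in\mathbb R^{N\times\ell}$, with $K\le\ell\le\zeta N$, have independent entries, which are uniform signs in the first $K$ columns and standard normal elsewhere. Then, w.h.p. as $N\to\infty$, every unit vector $\mathbf c=(\mathbf c_1,\mathbf c_2)\in\mathbb R^K\times\mathbb R^{\ell-K}$ satisfies

$$1-\eta\le\frac{\|\mathbf Z\mathbf c\|_2}{\sqrt N}\le1+\eta,\qquad\frac{\|\mathbf Z\mathbf c\|_1}{N}\le R(\|\mathbf c_1\|_2^2)+\eta. \tag{17}$$

Suppose that an algorithm with the property in Theorem 3 exists. Necessarily, $R(\delta)+\epsilon\le1$. We construct a test that contradicts Hypothesis 1.

*a) Parameters:* Let $\delta'>\delta$ satisfy $R(\delta')=R(\delta)+\epsilon/2$. Fix $\eta\in(0,\epsilon/8]$ so small that

$$t_0:=\frac{\sqrt\delta+2\eta}{1-2\eta}<\frac{\sqrt{\delta'}-5\eta}{(1+2\eta)^2}. \tag{18}$$

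Take $\zeta$ from Lemma 4, and define the constants

$$\nu:=\frac{\eta^2\zeta}{4K^2},\qquad\mu:=1-\frac{\eta^2\nu}{2K}.$$

Given $M$, set $N:=\lfloor M/K\rfloor$, $k:=\lfloor\nu M\rfloor$, and $r:=\lfloor\zeta N/2\rfloor$. For large $M$, we have $Kk\le\eta^2r$, $K+r\le\zeta N$, and $M\le2KN$. For $j=1,\ldots,K$, let $\boldsymbol\Pi_j:\mathbb R^M\to\mathbb R^N$ extract the $j$-th consecutive block of $N$ coordinates.

*b) The test:*

1. Compute the orthogonal complement $\mathcal V_0\subset\mathbb R^M$ of the samples, and set $\mathcal U:=\boldsymbol\Pi_1\mathcal V_0+\cdots+\boldsymbol\Pi_K\mathcal V_0$.
2. Let $\mathcal V\subset\mathbb R^N$ be the span of $\mathcal U$ and $r-Kk$ fresh standard Gaussian vectors.
3. Let the rows of $\mathbf X$ be a uniformly random orthonormal basis of $\mathcal V$. Run the algorithm $r^2$ times on $\mathbf X$ and merge the lists.
4. Declare "planted" if some listed $\mathcal S$ satisfies $\|\mathbf P_{\mathcal T}\mathbf P_{\mathcal U}\|_2>t_0$, where $\mathcal T:=\mathbf X^\top\mathcal S\subseteq\mathcal V$.

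The test runs in polynomial time. Step 2 conceals $\mathcal U$ from the algorithm, so that $\mathcal U$ can be used to check its output.

*c) Null case:* The space $\mathcal V_0$ is distributed as the column span of an $M\times k$ standard Gaussian matrix. The $K$ row blocks of this matrix are independent. Hence, $\mathcal V$ is distributed as the span of $r$ independent standard Gaussian vectors, of which the first $Kk$ span $\mathcal U$. In particular, $\dim\mathcal U=Kk$ and $\dim\mathcal V=r$ almost surely.

By rotation invariance, given $\mathcal V$, the space $\mathcal U$ is uniformly distributed in $\mathcal V$. It is also conditionally independent of $\mathbf X$ and of the randomness of the algorithm. Given $\mathcal V$ and the listed spaces $\mathcal T$, we may thus represent $\mathcal U$, in orthonormal coordinates of $\mathcal V$, as the span of an $r\times Kk$ standard Gaussian matrix $\mathbf G'$. For each $\mathcal T$, the Gaussian bounds with $t=\eta\sqrt r$ give

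$$\|\mathbf P_{\mathcal T}\mathbf P_{\mathcal U}\|_2\le\frac{\|\mathbf P_{\mathcal T}\mathbf G'\|_2}{\sigma_{\min}(\mathbf G')}\le t_0,$$

except with probability $2e^{-\eta^2r/2}$. The list has polynomial length. By the union bound, the test declares "null" w.h.p.

*d) Structure of the planted case:* The planted law is absolutely continuous with respect to the null law, so the dimensions are as above. Write the samples as $\boldsymbol\Gamma^{1/2}\mathbf g_i$, where $\boldsymbol\Gamma:=\mathbf I-\mu\mathbf b\mathbf b^\top/M$ and the $\mathbf g_i$ are standard Gaussian and independent of $\mathbf b$. Then $\mathcal V_0=\boldsymbol\Gamma^{-1/2}\mathcal V_0'$, where $\mathcal V_0'$ is the orthogonal complement of the $\mathbf g_i$. This is a uniformly random $k$-dimensional subspace, independent of $\mathbf b$. Set $\mathbf B:=[\boldsymbol\Pi_1\mathbf b,\ldots,\boldsymbol\Pi_K\mathbf b]$.

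The map $\boldsymbol\Gamma^{-1/2}$ changes each vector by a multiple of $\mathbf b$, so $\mathcal V_0\subseteq\mathcal V_0'+\mathrm{span}(\mathbf b)$. Representing $\mathcal V_0'$ by a Gaussian matrix, as in the null case, we obtain

$$\mathcal V\subseteq\mathrm{span}(\mathbf Z),\qquad\mathbf Z=[\mathbf B,\mathbf G], \tag{19}$$

where $\mathbf G$ is an $N\times r$ standard Gaussian matrix independent of $\mathbf B$. By Lemma 4, (17) holds w.h.p.

As in (16), $\mathcal V_0'$ contains a vector $\mathbf b+\mathbf e$ with $\mathbf e\perp\mathbf b$ and $\|\mathbf e\|_2^2\sim M\chi^2_{M-k}/\chi^2_k$. Thus, $\|\mathbf e\|_2^2\le M/\nu$ w.h.p. It follows that $\mathcal V_0$ contains

$$\sqrt{1-\mu}\,\boldsymbol\Gamma^{-1/2}(\mathbf b+\mathbf e)=\mathbf b+\sqrt{1-\mu}\,\mathbf e,$$

with $(1-\mu)\|\mathbf e\|_2^2\le\eta^2N$. The $K$ blocks of this vector form a matrix $\hat{\mathbf B}$ such that

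$$\mathrm{span}(\hat{\mathbf B})\subseteq\mathcal U,\qquad\|\hat{\mathbf B}-\mathbf B\|_2\le\eta\sqrt N. \tag{20}$$

By (17), $\sigma_{\min}(\mathbf B)\ge(1-\eta)\sqrt N$. By (20), $\|(\mathbf I-\mathbf P_{\mathcal V})\mathbf B\|_2\le\eta\sqrt N$. Theorem 1 then gives

$$f^*\ge\|\mathbf X\mathbf B\|_*=\|\mathbf P_{\mathcal V}\mathbf B\|_*\ge K(1-2\eta)\sqrt N. \tag{21}$$

*e) Success in the planted case:* With probability at least $1-e^{-r}$, some listed $\mathcal S$ has $\rho(\mathcal S;\mathbf X)\ge R(\delta)+\epsilon$. Let $\mathbf Q$ attain the maximum in (2). The columns of $\mathbf X^\top\mathbf Q$ are unit vectors in $\mathcal T$. By (21), one of them, $\mathbf v$, satisfies

$$\|\mathbf v\|_1\ge(R(\delta)+\epsilon)(1-2\eta)\sqrt N.$$

By (19), $\mathbf v=\mathbf Z\mathbf c/\|\mathbf Z\mathbf c\|_2$ for a unit vector $\mathbf c=(\mathbf c_1,\mathbf c_2)$. Then (17) yields

$$R(\|\mathbf c_1\|_2^2)\ge(R(\delta)+\epsilon)(1-2\eta)(1-\eta)-\eta\ge R(\delta)+\epsilon-4\eta\ge R(\delta').$$

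Since $R$ is strictly increasing, $\|\mathbf c_1\|_2\ge\sqrt{\delta'}$.

Let $\mathbf w:=\mathbf c_1/\|\mathbf c_1\|_2$ and $\mathbf u:=\hat{\mathbf B}\mathbf w\in\mathcal U$. By (17) and (20), $\|\mathbf u\|_2\le(1+2\eta)\sqrt N$ and $\|\mathbf Z^\top\mathbf Z/N-\mathbf I\|_2\le3\eta$. Therefore,

$$\mathbf u^\top\mathbf Z\mathbf c\ge(\mathbf B\mathbf w)^\top\mathbf Z\mathbf c-\eta(1+\eta)N\ge(\|\mathbf c_1\|_2-5\eta)N.$$

Finally, by (18),

$$\|\mathbf P_{\mathcal T}\mathbf P_{\mathcal U}\|_2\ge\frac{\mathbf u^\top\mathbf v}{\|\mathbf u\|_2}\ge\frac{\sqrt{\delta'}-5\eta}{(1+2\eta)^2}>t_0.$$

The test declares "planted" w.h.p., which contradicts Hypothesis 1. ∎

### F. Proof of Lemma 4

The rows of $\mathbf Z$ are independent and isotropic, with sub-Gaussian norm bounded by an absolute constant. By [21, Th. 4.6.1], all singular values of $\mathbf Z$ lie within $C_0(\sqrt\ell+t)$ of $\sqrt N$ with probability at least $1-2e^{-t^2}$, for an absolute constant $C_0$. Taking $t=\sqrt{\zeta N}$ and $\zeta\le\eta^2/(4C_0^2)$ proves the first claim.

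Let $\mathbf z$ be distributed as a row of $\mathbf Z$, and let $\mathbf s$ hold its $K$ signs. For a unit vector $\mathbf c$, Lemma 1(d) and Jensen's inequality give

$$\mathbb E|\mathbf z^\top\mathbf c|=\mathbb E\,h(|\mathbf s^\top\mathbf c_1|,\|\mathbf c_2\|_2)\le h(\|\mathbf c_1\|_2,\|\mathbf c_2\|_2)=R(\|\mathbf c_1\|_2^2).$$

It remains to bound $D(\mathbf c):=\|\mathbf Z\mathbf c\|_1/N-\mathbb E|\mathbf z^\top\mathbf c|$. For fixed $\mathbf c$, Hoeffding's inequality for sub-Gaussian variables gives $\Pr\{D(\mathbf c)>\eta/2\}\le2e^{-c_0\eta^2N}$, for an absolute constant $c_0>0$.

Take an $(\eta/6)$-net of the unit sphere with at most $(18/\eta)^\ell$ points. If $\zeta\log(18/\eta)\le c_0\eta^2/2$, then w.h.p. $D\le\eta/2$ on the net. When $\|\mathbf Z\|_2\le2\sqrt N$, the function $D$ is 3-Lipschitz. Hence, w.h.p. $D\le\eta$ on the whole sphere. ∎

### G. Proof of Theorem 4

For an orthonormal basis $\mathbf u_1,\ldots,\mathbf u_r$, a scalar $\lambda>0$, and an integer $T\ge1$, define

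$$\mathbf X_\lambda:=\left[\,T^{-1/2}\mathbf u_1\mathbf 1_T^\top,\ \lambda\mathbf u_2,\ \ldots,\ \lambda\mathbf u_r\right].$$

Choosing $\mathbf Q\in\mathbb S_{r,K}$ with $\mathbf Q^\top\mathbf u_1=\mathbf 1_K/\sqrt K$ shows that $f^*\ge\sqrt{TK}$. If $\mathrm{span}(\mathbf Q)\subseteq\mathcal S$, then $f(\mathbf Q)\le\sqrt{TK}\,\|\mathbf P_{\mathcal S}\mathbf u_1\|_2+\lambda K\sqrt r$. Consequently,

$$\rho(\mathcal S;\mathbf X_\lambda)\le\|\mathbf P_{\mathcal S}\mathbf u_1\|_2+\lambda\sqrt{Kr/T}. \tag{22}$$

(a) For $\lambda=2$, the direction $\mathbf u_1$ has the unique smallest singular value. SVD truncation gives $\mathbf P_{\mathcal S}\mathbf u_1=\mathbf 0$, and (22) tends to zero as $T\to\infty$.

(b) For $\lambda=1$, the second-moment matrix is $\mathbf I$. Thus, for each $T$, the law of $\mathcal S$ does not depend on the basis. Since $\mathrm{Tr}(\mathbb E\mathbf P_{\mathcal S})\le d$, we can choose $\mathbf u_1$ with $\mathbb E\|\mathbf P_{\mathcal S}\mathbf u_1\|_2^2\le d/r$. The claim follows from (22) as $T\to\infty$.

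(c) Let $\mathbf Q^*$ be optimal for $\mathbf X$, and set $\mathbf Y:=\mathbf P_{\mathcal S}\mathbf Q^*$ and $\mathbf B:=\mathrm{sgn}(\mathbf X^\top\mathbf Y)$. Theorem 1, applied to the reduced problem, gives

$$f(\mathbf Y)=\mathrm{Tr}(\mathbf Y^\top\mathbf P_{\mathcal S}\mathbf X\mathbf B)\le\|\mathbf Y\|_2\|\mathbf P_{\mathcal S}\mathbf X\mathbf B\|_*\le\|\mathbf Y\|_2\,\rho(\mathcal S;\mathbf X)f^*.$$

By convexity, $\mathbb Ef(\mathbf Y)\ge f(\mathbb E\mathbf Y)=(d/r)f^*$.

The matrix $\mathbf Y^\top\mathbf Y$ is distributed as a $K\times K$ principal submatrix of $\mathbf P_{\mathcal S}$. Its mean is $(d/r)\mathbf I$. Each entry has variance at most $1/r$: the diagonal entries are $\mathrm{Beta}(\frac d2,\frac{r-d}2)$, and the $r-1$ off-diagonal entries in a row of $\mathbf P_{\mathcal S}$ are exchangeable with squares summing to at most $1/4$. Hence, $\mathbb E\|\mathbf Y\|_2^2\le d/r+K/\sqrt r$. By the Cauchy–Schwarz inequality,

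$$\mathbb E\,\rho(\mathcal S;\mathbf X)^2\ge\frac{(d/r)^2}{d/r+K/\sqrt r}\ge\frac dr-\frac K{\sqrt r}.\qquad∎$$
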